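# Quasi-equilibrium problems with non-acyclic optimal sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi-equilibrium problems with a compact closed constraint map and an upper semicontinuous compact-valued objective on a convex subset of a topological vector space. Cohomology is taken over a field, and the set is assumed admissible only in characteristic zero. We extend the existence theorem of Chen, Lin and Park to problems whose optimal sets need not be acyclic and whose optimal value need not be lower semicontinuous. Suppose that the objective is bounded, that the degree $k$ cohomology of its upper level sets persists over intervals of length at most $\delta_k$, and that $\sum\delta_k<\infty$. Then some feasible point falls short of the lower semicontinuous envelope of the optimal value by at most $\sum\delta_k$. This bound is sharp for every summable sequence. For continuous data with convex constraint sets, we also obtain exact solutions from one sufficiently high acyclic level set at each point, where the level may depend arbitrarily on the point.

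*Keywords:* Quasi-equilibrium; Acyclic map; Persistent homology; Chain selection; Admissible set

## 1. Introduction

Let $X$ be a set, $S:X\multimap X$ a constraint map and $\Phi:X\times X\multimap\bar R$ a multimap. The *quasi-equilibrium problem* (QEP) asks for a point
$$\hat x\in S(\hat x)\quad\text{with }\Phi(\hat x,u)\leqslant0\text{ for all }u\in S(\hat x),$$
where the inequality applies to every element of the set. When $S(x)=X$ and $\Phi$ is single-valued, this is the equilibrium problem of Blum and Oettli [4]. In the *generalized* problem (GQEP), $\Phi$ also depends on a variable $y\in T(x)$.

Chen, Lin and Park [7, Theorem 4], extending work of Park [13], solved the QEP in the following setting. The set $X$ is an admissible convex subset of a topological vector space (t.v.s.), $S$ is compact and closed, and $\Phi$ is upper semicontinuous (u.s.c.) with compact values and $\Phi(x,x)\leqslant0$. In addition,

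(1) the optimal value $m(x)=\sup_{u\in S(x)}\Phi(x,u)$ is lower semicontinuous (l.s.c.); and

(2) the set $M(x)$ of points of $S(x)$ at which $m(x)$ is attained is acyclic for every $x$.

Later results such as [9] vary the continuity assumptions under convexity hypotheses. For games, Bich [3] allows a measured failure of quasi-concavity. Cauty's work on Schauder's problem [5,6] is directed at fixed point theorems without admissibility.

Our purpose is to determine what can be guaranteed when (1) and (2) fail. Theorem 2 replaces $M(x)$ by a sequence of upper level sets, and contains [7, Theorem 4] as the case of a constant sequence. For bounded $\Phi$ it gives a point $\hat x\in S(\hat x)$ with
$$\max\Phi(\hat x,\hat x)\geqslant m_*(\hat x)-\sum_{k\geqslant0}\sup_{x\in X}d_k(x),$$
provided the sum is finite. Here $m_*$ is the l.s.c. envelope of $m$, and $d_k(x)$ is the longest lifetime of a degree $k$ cohomology class of the upper level sets at $x$. The estimate is sharp in every dimension, finite or infinite. For continuous data and convex $S(x)$, we show that the supremum may be taken outside the sum, and that a single acyclic level at each point suffices. Throughout, admissibility is required only for coefficients of characteristic zero.

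Several of our methods have earlier sources. Chain approximation of multimaps goes back to Eilenberg and Montgomery [10] and Begle [2]. Using a different multimap in each degree is the filtration method of Shchepin and Brodsky [14]. The homological selection theorems of Banakh and Cauty [1] and Valov [17] are the results closest to our Lemma 5. Persistence errors accumulate in a similar way in the approximate nerve theorem of Govc and Skraba [11].

The idea of replacing Klee's continuous approximations by chain maps is due to Cauty, who asserts approximations like our Lemma 6 for metrizable convex sets and arbitrary coefficients [5,6]. We do not rely on those results, and give a direct proof of what we need.

## 2. Preliminaries

Spaces are Hausdorff, vector spaces are real, and multimaps have nonempty values. A map is *closed* if its graph $\operatorname{Gr}$ is closed, and *compact* if its range lies in a compact subset of the target. A compact closed map is u.s.c. with compact values. For a function $g$ into $\bar R$, we write $g_*$ for its largest l.s.c. minorant.

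Neighborhoods of $0$ are taken open and balanced, and $V^{(n)}=V+\dots+V$ with $n$ terms. If $a_i-a_0\in V$ for $1\leqslant i\leqslant q$, then $\operatorname{co}\{a_0,\dots,a_q\}\subset a_0+V^{(q)}$. A *polytope* is the convex hull of a finite set.

A nonempty convex set $X$ is *admissible* if, for each compact $K\subset X$ and each $V$, there is a continuous $h:K\to X$ with range in a finite dimensional subspace and $a-h(a)\in V$ for all $a\in K$.

We fix a coefficient field $\mathbb F$ and consider the following condition on a nonempty convex set $X$:

(A) *$X$ is admissible, or $\mathbb F$ has positive characteristic.*

For compact spaces, $\tilde H^k$ is reduced Čech cohomology. A nonempty compact space is *acyclic* if all these groups vanish. By duality, for $\mathbb F=\mathbb Q$ this is the notion used in [7]. An *acyclic map* is a u.s.c. map with compact acyclic values.

An inclusion $A\subset B$ of nonempty compact sets is *$k$-trivial* if $\tilde H^k(B)\to\tilde H^k(A)$ is zero. This property survives shrinking $A$ or enlarging $B$. By continuity of Čech cohomology [15, Section 6.6], it also passes from a decreasing sequence of sets $B$ to their intersection.

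For a subset $A$ of a t.v.s., the *Vietoris complex* $C(A,V)$ is the chain complex with basis the tuples $(a_0,\dots,a_q)$ in $A$ such that all $a_i-a_j\in V$. Chain maps between augmented complexes preserve augmentation, and $0$-cycles have augmentation zero. We use the standard prism construction in the following form.

(P) If a function $\rho$ satisfies $\rho(a)-a\in U$ on $A$, then the inclusion and the chain map induced by $\rho$ are chain homotopic as maps $C(A,W)\to C(A\cup\rho(A),W+U^{(2)})$.

The first lemma is a form of the classical comparison between Čech and Vietoris theory.

**Lemma 1.** *An inclusion $A\subset B$ of nonempty compact subsets of a t.v.s. is $k$-trivial if and only if, for every $V$, there is $W\subset V$ such that all $k$-cycles of $C(A,W)$ bound in $C(B,V)$.*

**Proof.** Let $\tilde H^k(B,V)$ be the reduced cohomology of $C(B,V)$. The direct limit of these groups is $\tilde H^k(B)$ [15, Section 6.5]. Since $\mathbb F$ is a field, the stated condition says that $\tilde H^k(B,V)\to\tilde H^k(A,W)$ is zero. This proves sufficiency.

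Conversely, take $U^{(3)}\subset V$ and a function $\rho$ from $B$ into a finite subset of $B$ with $\rho(b)-b\in U$. By (P), the image of $\tilde H^k(B,V)$ in $\tilde H^k(B,U)$ is finite dimensional. Each of its elements vanishes in some $\tilde H^k(A,W)$, so one $W$ serves for all. □

**Lemma 2.** *Let $D\subset C$ and $A\subset A'$ be chain complexes over $\mathbb F$, and let $\ell\geqslant1$. Suppose that $H_q(A)\to H_q(A')$ is zero for $q\geqslant\ell$. If chain maps $\beta:D\to A$ and $\beta_0:C_{\leqslant\ell}\to A'$ agree on $D$ in degrees below $\ell$, then $\beta$ extends to a chain map $C\to A'$ equal to $\beta_0$ in degrees below $\ell$.*

**Proof.** Put $Z_q=\{c\in C_q:\partial c\in D\}$. Choose complements
$$C_q=Z_q\oplus J_q,\qquad Z_q=(D_q+\partial C_{q+1})\oplus Q_q.$$
Then $C_q=D_q\oplus\partial J_{q+1}\oplus Q_q\oplus J_q$.

Use $\beta_0$ in degrees below $\ell$ and on $Q_\ell\oplus J_\ell$. For $q>\ell$, put $\beta=0$ on $J_q$ and on $\partial J_q$. If $c$ is a basis element of $Q_q$ with $q>\ell$, then $\beta(\partial c)$ is a cycle of $A$ of degree at least $\ell$. Choose $\beta(c)\in A'$ with this boundary. The identity $\partial\beta=\beta\partial$ now holds on every summand. □

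In the next two lemmas, homology and cohomology are singular. Let $p$ be a prime and $Z$ a finite polyhedron. The group $G=\mathbb Z/p$ permutes the factors of $Z^p$ cyclically. With coefficients $\mathbb F_p$, restriction to the diagonal gives a map of Borel cohomology
$$\Delta^*:H_G^*(Z^p)\to H^*(BG)\otimes H^*(Z).$$

**Lemma 3** (Steenrod [16]). *If $b\in H^n_G(Z^p)$ and $\Delta^*b=w\otimes y\neq0$ with $y\in H^q(Z)$, then $pq\leqslant n$.*

**Proof.** Let $w_i$ generate $H^i(BG)$, and let $\mathcal P:H^j(Z)\to H_G^{pj}(Z^p)$ be the external power. We use two facts from [16, Chapters VII and VIII]. First, $b$ is the sum of a transfer class, which $\Delta^*$ annihilates, and a class
$$\sum_{pj\leqslant n}w_{n-pj}\,\mathcal P(y_j),\qquad y_j\in H^j(Z).$$
Second, $\Delta^*\mathcal P(y_j)$ is a nonzero scalar multiple of $w_{(p-1)j}\otimes y_j$, plus terms whose second factor has degree greater than $j$.

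Take the least $j$ with $y_j\ne0$. Since $w_{n-pj}w_{(p-1)j}\neq0$, the class $\Delta^*b$ has a nonzero component in $H^*(BG)\otimes H^j(Z)$. Thus $q=j\leqslant n/p$. □

We combine this with an Euler class argument of the kind used for Borsuk–Ulam theorems; compare [12].

**Lemma 4.** *Let $\mathbb F$ have characteristic $p>0$, and let $A\subset A'$ be relatively open subsets of a polytope $P$. Suppose that $A$ is the union of $N$ open sets, and that the arithmetic mean of any $p$ points lying in one of them belongs to $A'$. Then $H_q(A)\to H_q(A')$ is zero for $q>N$.*

**Proof.** We may take $\mathbb F=\mathbb F_p$. It suffices to prove $g^*c=0$ for $c\in H^q(A')$ and every continuous map $g:Z\to A$ from a finite polyhedron.

Let $\nu:Z\to R^N$ be a partition of unity subordinate to the inverse image of the given cover. Let $\Pi$ be the quotient of $(R^N)^p$ by its diagonal. Define on $Z^p$
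$$s(z_1,\dots,z_p)=[\nu(z_1),\dots,\nu(z_p)]\in\Pi,\qquad \mu(z_1,\dots,z_p)=\frac1p\sum_i g(z_i)\in P.$$
The map $s$ is equivariant and $\mu$ is invariant. At a zero of $s$, all the $g(z_i)$ lie in one member of the cover. Hence $\Omega=\mu^{-1}(A')$ is an invariant open neighborhood of $\Omega_0=s^{-1}(0)$.

The representation $\Pi$ is $\mathbb F_p$-orientable. Let $\theta$ be its equivariant Thom class and $e\in H^{N(p-1)}(BG)$ its Euler class. Since $G$ acts freely on the unit sphere of $\Pi$, the Gysin sequence gives $e\neq0$. The product $s^*\theta\cdot\mu^*c$ belongs to
$$H_G^*(\Omega,\Omega\setminus\Omega_0)\cong H_G^*(Z^p,Z^p\setminus\Omega_0).$$
Its image $b\in H_G^{q+N(p-1)}(Z^p)$ satisfies $\Delta^*b=e\otimes g^*c$. If $g^*c\neq0$, Lemma 3 gives $pq\leqslant q+N(p-1)$, that is, $q\leqslant N$. □

## 3. Chain selections and fixed points

We begin with a selection lemma in which only one degree is controlled at each step.

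**Lemma 5.** *Let $E,E'$ be t.v.s., $Z\subset E$ compact, and $F_0,\dots,F_n:Z\multimap E'$ maps with compact graphs $\Gamma_0\subset\dots\subset\Gamma_n$. Suppose that $F_k(z)\subset F_{k+1}(z)$ is $k$-trivial for all $z$ and $k<n$. Given neighborhoods $U\subset E$ and $V\subset E\times E'$ of $0$, there are $W$ and a chain map*
$$\alpha:C_{\leqslant n}(Z,W)\to C(\Gamma_n,V)$$
*such that every vertex $(z,u)$ of $\alpha(z_0,\dots,z_q)$ has $z\in z_0+U$.*

**Proof.** Write $\Gamma_k[B]=\Gamma_k\cap(B\times E')$. We claim that, for $k<n$ and any $U,V$, there are $U'\subset U$ and $V'\subset V$ with the following property: for each $z\in Z$, all $k$-cycles of $C(\Gamma_k[z+U'],V')$ bound in $C(\Gamma_{k+1}[z+U],V)$.

Fix $a\in Z$. By Lemma 1, choose $V_a$ with $V_a^{(3)}\subset V$ such that the $k$-cycles of $C(\Gamma_k[\{a\}],V_a^{(3)})$ bound in $C(\Gamma_{k+1}[\{a\}],V)$. By compactness, choose $U_a\subset U$ with
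$$\Gamma_k[a+U_a^{(2)}]\subset\Gamma_k[\{a\}]+V_a.$$
If $z\in a+U_a$, then (P) moves each $k$-cycle of $C(\Gamma_k[z+U_a],V_a)$ into the fiber over $a$. The cycle therefore bounds in $C(\Gamma_{k+1}[z+U],V)$. Cover $Z$ by finitely many sets $a+U_a$, and intersect the corresponding $U_a$ and $V_a$. This proves the claim.

Put $(U_n,V_n)=(U,V)$. Working downward, choose $(U_k,V_k)$ so that $(U_k^{(2)},V_k)$ satisfies the claim for $(U_{k+1},V_{k+1})$. Put $W=U_0$. We construct $\alpha$ so that
$$\alpha(z_0,\dots,z_k)\in C(\Gamma_k[z_0+U_k],V_k).$$
For a vertex, choose any point of $\Gamma_0$ over it. For $\sigma=(z_0,\dots,z_{k+1})$, the cycle $\alpha(\partial\sigma)$ lies in $C(\Gamma_k[z_0+U_k^{(2)}],V_k)$, and the claim supplies $\alpha(\sigma)$. □

Let $\operatorname{Sing}(P)$ denote the singular chain complex of $P$.

**Lemma 6.** *Let $X$ be a convex subset of a t.v.s. satisfying (A), and $K\subset X$ nonempty and compact. For each $V$ there are $W$, a polytope $P\subset X$ and a chain map $\beta:C(K,W)\to\operatorname{Sing}(P)$ such that $\beta(a_0,\dots,a_q)$ is supported in $a_0+V$.*

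**Proof.** Choose $U$ with $U^{(4)}\subset V$.

*Case 1: $X$ is admissible.* Take a continuous $h:K\to X$ with range in a finite dimensional subspace and $a-h(a)\in U$. Let $B$ be an open Euclidean ball about $0$ in that subspace with $2B\subset U$. Choose a function $\rho$ from $K$ into a finite subset of $h(K)$ with $\rho(a)-h(a)\in B$, and let $P=\operatorname{co}\rho(K)$.

Choose $W$ so that $a-a'\in W$ implies $h(a)-h(a')\in B$. Send $(a_0,\dots,a_q)$ to the affine simplex with vertices $\rho(a_i)$. This simplex lies in $h(a_0)+2B\subset a_0+V$.

*Case 2: $\mathbb F$ has characteristic $p>0$.* Make the following choices in order.

- Cover $K$ by sets $c_1+U,\dots,c_r+U$.
- Choose $U_0,\dots,U_r$ with $U_r=U$ and $U_j^{(4p)}\subset U_{j+1}$.
- Cover $K$ by $N$ translates $e_i+U_0$, and put $\ell=N+1$.
- Choose $W'$ with $W'^{(\ell)}\subset U_0$ such that each $K\cap(a+W')$, $a\in K$, lies in some $c_i+U$.
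- Choose $W$ with $W^{(3)}\subset W'$, and a function $\rho$ from $K$ into a finite set $K_0\subset K$ with $\rho(a)-a\in W$.

Let $\Lambda$ be the finite simplicial complex of subsets of $K_0$ whose differences lie in $W'$, and $C(\Lambda)$ its oriented chain complex. For $\emptyset\neq I\subset\{1,\dots,r\}$, put $K_I=K\cap\bigcap_{i\in I}(c_i+U)$. Let $\Lambda_I$ consist of the simplexes with all vertices in $K_I$. These subcomplexes cover $\Lambda$. Put
$$A_I^j=\bigcup_P\operatorname{Sing}\bigl(P\cap(K_I+U_j)\bigr),$$
the union being over all polytopes $P\subset X$.

The set $P\cap(K_I+U_j)$ is covered by its intersections with the $N$ sets $e_i+U_j^{(2)}$. If $a_1,\dots,a_p$ lie in one such intersection, their mean lies in
$$P\cap\bigl(a_1+U_j^{(4p-4)}\bigr)\subset P\cap(K_I+U_{j+1}).$$
By Lemma 4, $H_q(A_I^j)\to H_q(A_I^{j+1})$ is zero for all $q\geqslant\ell$ and $j<r$.

Order $K_0$, and let $\beta_0$ send each simplex of dimension at most $\ell$ to the corresponding affine singular simplex. Then $\beta_0$ maps $C_{\leqslant\ell}(\Lambda_I)$ into $A_I^0$.

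By descending induction on $|I|$, we define compatible chain maps $\beta':C(\Lambda_I)\to A_I^{r+1-|I|}$, equal to $\beta_0$ in degrees below $\ell$. At the step for $I$, the map is already defined on $D=\sum_{J\supsetneq I}C(\Lambda_J)$, with values in $A_I^{r-|I|}$. Lemma 2 extends it to $C(\Lambda_I)$. The extensions are compatible because $\Lambda_I\cap\Lambda_J=\Lambda_{I\cup J}$.

Since $\Lambda$ is finite, $\beta'$ takes values in $\operatorname{Sing}(P)$ for a single polytope $P\subset X$. Let $\beta$ be its composite with the chain map $C(K,W)\to C(\Lambda)$ induced by $\rho$. If the $\rho(a_j)$ span a simplex of $\Lambda_{\{i\}}$, then $\beta(a_0,\dots,a_q)$ is supported in $c_i+U^{(2)}\subset a_0+U^{(4)}$. □

From these lemmas we obtain the following fixed point theorem.

**Theorem 1.** *Let $X$ be a convex subset of a t.v.s. satisfying (A), $K\subset X$ compact, $Y$ a subset of a t.v.s., and $T:X\multimap Y$ an acyclic map. Let $F,F_0,F_1,\ldots:\operatorname{Gr}(T)\multimap K$ be closed maps such that, for all $z$ and $k$,*

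(i) *$F_k(z)\subset F_{k+1}(z)\subset F(z)$; and*

(ii) *the inclusion $F_k(z)\subset F_{k+1}(z)$ is $k$-trivial.*

*Then there is $(\hat x,\hat y)\in\operatorname{Gr}(T)$ with $\hat x\in F(\hat x,\hat y)$.*

**Proof.** Fix $V$, take $W,P,\beta$ from Lemma 6, and put $n=\dim P$. The set $Z=\operatorname{Gr}(T|_P)$ is compact. Apply Lemma 5 first to $F_0,\dots,F_n$ on $Z$, and then to the constant sequence $T,\dots,T$ on $P$. Composing the resulting maps and projecting to $K$, we obtain $W_0$ and a chain map
$$\alpha:C_{\leqslant n}(P,W_0)\to C(K,W).$$
We can arrange that every vertex of $\alpha(x_0,\dots,x_q)$ belongs to $F(x,y)$ for some $(x,y)\in Z$ with $x\in x_0+V^{(2)}$.

Take a triangulation $\Theta$ of $P$ such that any two points of a simplex differ by an element of $V\cap W_0$. Ordering its vertices embeds $C(\Theta)$ in $C_{\leqslant n}(P,W_0)$.

For $w\in P$, let $v(w)$ be a vertex at which the barycentric coordinate of $w$ is largest. This coordinate is at least $1/(n+1)$, so $v$ sends every sufficiently small set into the vertex set of a simplex. Subdivide the finitely many singular simplexes occurring in $\beta\alpha(C(\Theta))$ barycentrically, the same sufficiently large number of times, and apply $v$ to their vertices. This turns $\beta\alpha$ into a chain map $\gamma:C(\Theta)\to C(\Theta)$.

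The Lefschetz number of $\gamma$ is $1$. By the Hopf trace formula, some simplex $\sigma=(x_0,\dots,x_q)$ occurs in $\gamma(\sigma)$. Hence $x_0=v(w)$ for a point $w$ in the support of $\beta\alpha(\sigma)$. We have $w\in x_0+V$, and $w\in u+V$ for a vertex $u$ of $\alpha(\sigma)$. Thus there are
$$(x_V,y_V)\in\operatorname{Gr}(T),\qquad u_V\in F(x_V,y_V),\qquad u_V-x_V\in V^{(4)}.$$

Along a subnet, $u_V\to\hat x\in K$, and so $x_V\to\hat x$. Since $T$ is u.s.c. with compact values, a further subnet has $y_V\to\hat y\in T(\hat x)$. The closedness of $F$ completes the proof. □

## 4. Quasi-equilibrium problems

Let $S:X\multimap X$ be compact and closed, and let $\Phi:X\times X\multimap\bar R$ be u.s.c. with compact values. Put
$$f(x,u)=\max\Phi(x,u),\qquad m(x)=\max_{u\in S(x)}f(x,u),$$
$$L(x,t)=\{u\in S(x):f(x,u)\geqslant t\}.$$
The function $f$ is u.s.c., so $L(x,t)$ is nonempty and compact for $t\leqslant m(x)$. The optimal set is $M(x)=L(x,m(x))$.

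**Theorem 2.** *Let $X$ be a convex subset of a t.v.s. satisfying (A), $S:X\multimap X$ a compact closed map, and $\Phi:X\times X\multimap\bar R$ a u.s.c. map with compact values. Suppose that $t_0,t_1,\ldots:X\to\bar R$ are l.s.c. functions such that*

(i) *$m\geqslant t_0\geqslant t_1\geqslant\cdots$; and*

(ii) *$L(x,t_k(x))\subset L(x,t_{k+1}(x))$ is $k$-trivial for all $x$ and $k$.*

*Put $t=\inf_kt_k$. Then there is $\hat x\in S(\hat x)$ with $f(\hat x,\hat x)\geqslant t_*(\hat x)$.*

**Proof.** If $g\leqslant m$ is l.s.c., the compact map $x\mapsto L(x,g(x))$ is closed. Indeed, suppose that points $(x_i,u_i)$ of its graph converge to $(x,u)$. Then $u\in S(x)$ and
$$f(x,u)\geqslant\limsup f(x_i,u_i)\geqslant\liminf g(x_i)\geqslant g(x).$$
Apply Theorem 1 with $Y$ a point, $F_k(x)=L(x,t_k(x))$ and $F(x)=L(x,t_*(x))$. □

**Remark.** Under conditions (1) and (2) of the Introduction, take $\mathbb F=\mathbb Q$ and $t_k=m$ for all $k$. The conclusion becomes $\hat x\in S(\hat x)$ and $m(\hat x)\in\Phi(\hat x,\hat x)$, which is [7, Theorem 4].

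For real-valued $f$, define
$$d_k(x)=\inf\{\delta\geqslant0: L(x,t)\subset L(x,t-\delta)\text{ is $k$-trivial for all real }t\leqslant m(x)\},$$
with $\inf\emptyset=\infty$. A finite infimum is attained, by continuity of Čech cohomology. When the level sets have a persistence barcode, $d_k(x)$ is the supremum of the lengths of its reduced bars in degree $k$. We do not need the existence of a barcode.

**Theorem 3.** *Let $X,S,\Phi$ be as in the first sentence of Theorem 2, with $f$ real-valued and $m$ locally bounded below. Suppose that $d_k(x)\leqslant\delta_k$ for all $x$ and $k$, and that $\delta=\sum_k\delta_k<\infty$. Then there is $\hat x\in S(\hat x)$ with*
$$f(\hat x,\hat x)\geqslant m_*(\hat x)-\delta.$$
*If also $m$ is l.s.c. and $\Phi(x,x)\leqslant0$ for all $x$, then $\Phi(\hat x,u)\leqslant\delta$ for all $u\in S(\hat x)$.*

**Proof.** The function $m_*$ is real-valued. Apply Theorem 2 with $t_k=m_*-\sum_{j<k}\delta_j$. □

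The constant cannot be lowered for any sequence $(\delta_k)$, even for continuous single-valued data in a locally convex space.

**Example 1.** Let $\delta_k\geqslant0$ be summable, and put $a_k=\sum_{j\geqslant k}\delta_j$. On the Hilbert cube $X=\prod_{k\geqslant0}[-1,1]$, let $S(x)=X$ and $\Phi=\{f\}$, where
$$f(x,u)=\max_k\,a_k\min\{1,|u_k-x_k|\}.$$
The function $f$ is continuous, since $a_k\to0$. At every point,
$$m(x)-f(x,x)=a_0=\sum_k\delta_k.$$

We check that $d_k(x)\leqslant\delta_k$. For $t\leqslant0$ we have $L(x,t)=X$. For $a_{k+1}<t\leqslant a_k$, the complement of $L(x,t)$ is the product of a Hilbert cube and the intervals
$$J_i=\{s\in[-1,1]:|s-x_i|<t/a_i\},\qquad 0\leqslant i\leqslant k.$$
Since $t/a_i\leqslant1$, each $J_i$ is open or half-open. By the Künneth formula for compact supports,
$$\tilde H^j(L(x,t))\cong H_c^{j+1}(J_0\times\dots\times J_k)$$
vanishes unless $j=k$. Thus degree $k$ cohomology occurs only for $t\in(a_{k+1},a_k]$. This interval cannot contain both $t$ and $t-\delta_k$, so $d_k(x)\leqslant\delta_k$.

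If $\delta_k=0$ for $k\geqslant n$, the same example works on $[-1,1]^n$. Truncating a nonsummable sequence shows that no finite bound follows from $d_k\leqslant\delta_k$ when $\sum\delta_k=\infty$.

For continuous data, the levels can be chosen separately at each point. Consider the condition

(C) *$S$ is l.s.c. with convex values, and $f$ is real-valued and continuous.*

Under (C), put $\tau_0=m$ and
$$\tau_{k+1}(x)=\max\{s\leqslant\tau_k(x):L(x,\tau_k(x))\subset L(x,s)\text{ is $k$-trivial}\}.$$
The set on the right contains all sufficiently negative $s$, since then $L(x,s)=S(x)$ is convex. Its supremum is attained by continuity of Čech cohomology.

The next lemma is in the spirit of the stability theorem for persistence diagrams [8], but allows the domain $S(x)$ to move.

**Lemma 7.** *If $S$ is compact and closed and (C) holds, then every $\tau_k$ is l.s.c.*

**Proof.** Fix $x_0\in X$ and $\varepsilon>0$. There are a neighborhood $O$ of $x_0$ and a neighborhood $U$ of $0$ such that
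$$|f(x,u)-f(x',u')|<\varepsilon\quad\text{if }x,x'\in O,\ u\in S(x),\ u'\in S(x'),\ u-u'\in U.\tag{3}$$
Otherwise, since $S$ is compact and closed, there would be two nets violating this inequality and converging to the same point $(x_0,u)$.

Since $S$ is l.s.c. and $S(x_0)$ is compact, for every $W$ we also have
$$S(x_0)\subset S(x)+W\quad\text{for all $x$ near }x_0.\tag{4}$$
These two facts show that $\tau_0=m$ is l.s.c.

Assume that $\tau_k$ is l.s.c. Then $A(x)=L(x,\tau_k(x))$ defines a compact closed map, as in the proof of Theorem 2, so $A$ is u.s.c. Put $s=\tau_{k+1}(x_0)$, and choose $V$ with $V^{(5k+5)}\subset U$. By Lemma 1, choose $W\subset V$ such that the $k$-cycles of $C(A(x_0),W^{(3)})$ bound in $C(L(x_0,s),V)$.

Let $x\in O$ be so close to $x_0$ that (4) holds, $A(x)\subset A(x_0)+W$, and $\tau_k(x)>s-\varepsilon$. Choose functions
$$\rho:A(x)\to A(x_0),\qquad\rho':S(x_0)\to S(x)$$
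that move points by elements of $W$. By (3), $\rho'$ maps $L(x_0,s)$ into $L(x,s-\varepsilon)$.

Let $z$ be a $k$-cycle of $C(A(x),W)$. Then $\rho z$ bounds in $C(L(x_0,s),V)$, so $\rho'\rho z$ bounds in $C(L(x,s-\varepsilon),V^{(3)})$. By (P),
$$z=\partial c\quad\text{for some }c\in C_{k+1}(L(x,s-\varepsilon),V^{(5)}).$$
By (3) and the convexity of $S(x)$, the convex hull of every simplex of $c$ lies in $B=L(x,s-2\varepsilon)$.

Now let $V'$ be arbitrary, and take $W'\subset W$ with $W'^{(2k+1)}\subset V'$. Suppose that $z\in C(A(x),W')$. Regard tuples as affine simplexes. A sufficiently high barycentric subdivision $\operatorname{sd}^jc$ lies in $C(B,V')$. The subdivision homotopy between $z$ and $\operatorname{sd}^jz$ is carried by the convex hulls of the simplexes of $z$, so it also lies in $C(B,V')$. Hence $z$ bounds there.

By Lemma 1, $A(x)\subset B$ is $k$-trivial. Therefore $\tau_{k+1}(x)\geqslant s-2\varepsilon$, which completes the induction. □

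**Theorem 4.** *Let $X,S,\Phi$ be as in the first sentence of Theorem 2, and assume (C).*

(a) *There is $\hat x\in S(\hat x)$ with*
$$m(\hat x)-f(\hat x,\hat x)\leqslant\sup_{x\in X}\sum_kd_k(x).$$

(b) *Let $g:X\to\bar R$ be l.s.c. Suppose that for each $x$ there is some $t\geqslant g(x)$ for which $L(x,t)$ is acyclic. Then there is $\hat x\in S(\hat x)$ with $f(\hat x,\hat x)\geqslant g(\hat x)$.*

(c) *If $X$ has finite dimension $n$, there is $\hat x\in S(\hat x)$ such that*
$$m(\hat x)-f(\hat x,\hat x)\leqslant\sum_{k<n}d_k(\hat x),$$
*and no set $L(\hat x,t)$ with $t>f(\hat x,\hat x)$ is acyclic.*

**Proof.** Put $\tau=\inf_k\tau_k$. By Lemma 7 and Theorem 2, there is $\hat x\in S(\hat x)$ with $f(\hat x,\hat x)\geqslant\tau_*(\hat x)$.

We have $\tau_{k+1}\geqslant\tau_k-d_k$. Since $m$ is l.s.c., this gives (a).

If $L(x,t)$ is acyclic and $\tau_k(x)\geqslant t$, then $L(x,\tau_k(x))\subset L(x,t)$ is $k$-trivial, so $\tau_{k+1}(x)\geqslant t$. By induction, $\tau(x)\geqslant t$ for every acyclic level $t$. In (b) it follows that $\tau\geqslant g$, and hence $\tau_*\geqslant g$.

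Compact subsets of $R^n$ have no reduced Čech cohomology in degrees $k\geqslant n$. Thus in (c) the function $\tau=\tau_n$ is l.s.c., and $f(\hat x,\hat x)\geqslant\tau_n(\hat x)$. Both assertions follow. □

This yields exact solutions with no condition on the optimal sets themselves.

**Corollary 5.** *In Theorem 4, suppose that $\Phi(x,x)\leqslant0$ for all $x$, and that one of the following holds:*

(i) *there is $\lambda\in(0,1]$ such that, whenever $m(x)>0$, some $L(x,t)$ with $t\geqslant\lambda m(x)$ is acyclic;*

(ii) *$X$ is finite dimensional and, whenever $x\in S(x)$ and $m(x)>0$, some $L(x,t)$ with $t>0$ is acyclic.*

*Then there is $\hat x\in S(\hat x)$ with $\Phi(\hat x,u)\leqslant0$ for all $u\in S(\hat x)$.*

**Proof.** In case (i), apply Theorem 4(b) with $g=\lambda m$ on the open set $\{m>0\}$ and $g=-\infty$ elsewhere. At the latter points, $S(x)$ is an acyclic level set. We obtain $g(\hat x)\leqslant0$, and hence $m(\hat x)\leqslant0$. In case (ii), the point given by Theorem 4(c) has no positive acyclic level, so again $m(\hat x)\leqslant0$. □

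**Remark.** Condition (2) concerns the top level $t=m(x)$. In Corollary 5, all higher level sets than the chosen one may fail to be acyclic, and the chosen level need have no regularity as a function of $x$. Continuity of $f$ cannot be omitted, even when $m$ and $S$ are constant.

**Example 2.** Let $X$ be the closed unit disc in the complex plane, and $S(x)=X$. Define closed maps
$$B_1(x)=\{u:|u|=1,\ \operatorname{Re}(u\bar x)\leqslant|x|/2\},\qquad B_2(x)=\{u\in B_1(x):\operatorname{Re}u\geqslant0\}.$$
Let $f$ be the sum of the indicator functions of their graphs, and put $\Phi=[0,f]$. Then $\Phi$ is u.s.c. with compact values, and $\Phi(x,x)=\{0\}$.

For $x\neq0$, the set $L(x,1)=B_1(x)$ is an arc of length $4\pi/3$, so it meets the right half-circle. The set $L(0,2)$ is that half-circle. Thus $m\equiv2$, and condition (i) holds with $\lambda=1/2$. Nevertheless, the QEP has no solution.

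## 5. Generalized quasi-equilibrium problems

For $\Phi:X\times Y\times X\multimap\bar R$ and $z=(x,y)$, put
$$f(z,u)=\max\Phi(x,y,u),\qquad m(z)=\max_{u\in S(x)}f(z,u),$$
$$L(z,t)=\{u\in S(x):f(z,u)\geqslant t\}.$$
Define $d_k(z)$ from these sets as before.

**Theorem 6.** *Let $X$ be a convex subset of a t.v.s. satisfying (A), $Y$ a subset of a t.v.s., $S:X\multimap X$ a compact closed map, $T:X\multimap Y$ an acyclic map, and $\Phi:X\times Y\times X\multimap\bar R$ a u.s.c. map with compact values. Suppose that $t_k:\operatorname{Gr}(T)\to\bar R$ are l.s.c. functions such that*

(i) *$m\geqslant t_0\geqslant t_1\geqslant\cdots$ on $\operatorname{Gr}(T)$; and*

(ii) *$L(z,t_k(z))\subset L(z,t_{k+1}(z))$ is $k$-trivial for all $z\in\operatorname{Gr}(T)$ and all $k$.*

*Put $t=\inf_k t_k$. Then there are $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with*
$$\max\Phi(\hat x,\hat y,\hat x)\geqslant t_*(\hat x,\hat y).$$

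**Proof.** As in Theorem 2, $F_k(z)=L(z,t_k(z))$ and $F(z)=L(z,t_*(z))$ define closed maps from $\operatorname{Gr}(T)$ into the compact set $\overline{S(X)}$. Apply Theorem 1. □

**Corollary 7.** *Let $X,Y,S,T,\Phi$ be as in the first sentence of Theorem 6. Suppose that $f$ is real-valued and that, on $\operatorname{Gr}(T)$, the function $m$ is l.s.c., $\Phi(x,y,x)\leqslant0$ and $d_k\leqslant\delta_k$, where $\sum\delta_k<\infty$. Then there are $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with*
$$\Phi(\hat x,\hat y,u)\leqslant\sum_k\delta_k\quad\textit{for all }u\in S(\hat x).$$

**Proof.** Take $t_k=m-\sum_{j<k}\delta_j$ in Theorem 6. □

**Remark.** With $T$ a continuous function and $t_k=m$, Theorem 6 gives [7, Theorem 8]. Applied to a continuous selection, it gives [7, Theorem 9].

**Final Remark.** Two restrictions remain. We have not removed admissibility in characteristic zero, because Lemma 4 uses a prime. The pointwise statements in Theorem 4(c) and Corollary 5(ii) are proved only in finite dimensions, because in general our argument reaches $\tau_*$ rather than $\tau$.
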